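# Hurdle's scheduling problem with indivisible buses: An exact solution by minimum cuts and the hardness of two extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hurdle (1973) asked how many buses a line should own and when they should leave, given that buses have limited capacity, return after a fixed cycle time, and may leave patrons in queue. His analysis and that of Fan (2020) replace the timetable by a continuous dispatching rate. This paper solves the underlying discrete problem. For shuttle and feeder lines with identical buses and arbitrary known arrival times, the optimal timetable for a given fleet is one minimum cut, and its cost is convex in the fleet size. Timetable and fleet are thus jointly optimized in time polynomial in the number of patrons. We also determine which origin-destination patterns allow this under first-come-first-served boarding. If the pattern splits into non-overlapping groups, each using a common link, both results hold. For every other pattern, the problem is strongly NP-hard and convexity can fail. The problem is strongly NP-hard as well for a shuttle with two bus sizes or with modular buses. For the tractable patterns, convexity extends to a discrete-time model with exogenous random demand and non-overtaking random cycle times. In that model, a threshold policy is optimal for a shuttle with observed arrivals and any number of buses.

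## 1. Introduction

A timetable and a fleet cannot be chosen separately. A bus dispatched now is unavailable for a whole cycle, and a patron left behind now takes a seat on a later bus. Both effects link dispatches that are far apart in time. We first review how earlier studies have dealt with them.

### 1.1. Literature review

One group of studies uses Continuum Approximation (CA). Newell (1971) derived the square-root rule for the dispatching rate, and Salzborn (1972) added the circulation of buses. Hurdle (1973) combined fleet cost, operating cost and queueing in one model and bounded the optimal fleet size. Fan (2020) derived dispatching rates and a first-order condition for the fleet size when there is one queueing period. He also extended the model to lines with multiple origins and destinations and to mixed-size or modular buses. Chen et al. (2020) treated modular buses without a fleet limit.

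A second group optimizes individual dispatch times. Detailed rail models, such as those of Niu and Zhou (2013) and Barrena et al. (2014), are solved by metaheuristics. Daudet and Meunier (2017) obtained guarantees for a shuttle with loading times. They approximate the average wait when vehicles do not return. When vehicles return, they approximate the maximum wait in time exponential in the fleet size, and leave the average wait open.

The closest exact results come from machine scheduling, where a bus is a batching machine. Total weighted waiting can be minimized in polynomial time for one bus (Baptiste, 2000), or for any number of single-seat buses (Brucker and Kravchenko, 2008). For arbitrary fleets and capacities, Condotta et al. (2010) and Koehler and Khuller (2013) treat deadlines, maximum lateness, makespan and the number of batches. Under random demand, threshold policies are known to be optimal for one vehicle (Deb and Serfozo, 1973; Deb, 1978).

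**Table 1. Representative studies of total waiting time.**

| Works | Major contributions | Limitations |
|---|---|---|
| Hurdle (1973); Fan (2020) | Dispatching rates and fleet size with queues | Continuum approximation |
| Baptiste (2000) | Exact polynomial algorithm | One bus |
| Brucker and Kravchenko (2008) | Exact polynomial algorithm | One seat per bus |
| Daudet and Meunier (2017) | Approximation scheme with loading times | Buses do not return |
| **This paper** | Exact timetable and fleet size; classification of all demand patterns | Travel times independent of loads |

### 1.2. The importance of the discrete problem

Three points motivate this study.

i. Fan (2020) identifies the joint optimization of dispatches and fleet size as a gap that discrete models have not closed. We know of no earlier polynomial algorithm for it, even with two stops.

ii. A marginal condition identifies the best fleet only if local optima are global. This needs proof, particularly when demand has several peaks.

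iii. CA formulas for shuttles, general lines and modular buses look alike. They do not show whether the three timetabling problems are equally difficult.

### 1.3. Contributions of this paper

i. We solve the discrete problem in polynomial time for shuttle and feeder lines, and more generally for the *sectional* demand patterns defined below. For these patterns the optimal cost is convex in the fleet size (Theorem 1a).

ii. For sectional patterns in discrete time, convexity persists under exogenous randomness without overtaking. For a shuttle with observed arrivals, a threshold policy is optimal (Theorem 2).

iii. Every non-sectional pattern is strongly NP-hard and admits a non-convex instance (Theorem 1b). With a given fleet and unboundedly many stops, no constant approximation factor is possible unless P = NP (Theorem 3).

iv. Two bus sizes, or modular buses, make even a shuttle strongly NP-hard (Theorem 4).

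The key variable is the cumulative number of vacant seats, which comes from Hurdle (1973) and Fan (2020). We show that it turns the exact problem into a system of monotone two-variable inequalities. The reduction of such systems to minimum cuts is due to Picard (1976) and Hochbaum and Naor (1994). Our convexity argument is an instance of discrete midpoint convexity (Murota, 2003), which is related to multimodularity in queue control (Hajek, 1985; Altman et al., 2000).

Section 2 states the problem. Section 3 solves it, Section 4 treats the two extensions, and Section 5 concludes.

## 2. Hurdle's scheduling problem in discrete form

Buses with $c$ seats leave a depot, visit stops $1,\dots,J$ with fixed travel times, and are available again after a cycle time $T>0$. Link $j$ joins stops $j$ and $j+1$.

There are $n$ patrons. Patron $p$ has an origin, a later destination, and an arrival time $r_p$. We subtract the travel time from the depot to the origin, so $p$ can catch the trips dispatched at or after $r_p$. At each stop, riders alight first. Waiting patrons then board in order of arrival, with ties in a given order, until the bus is full.

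A timetable is a list of dispatch times $t_1\le\dots\le t_L$, run in this order. Let $W$ be the total waiting time, $N$ the number of buses, $\gamma\ge0$ the cost per bus, and $\lambda\ge0$ the cost per trip. All data are rational. The problem is

$$\text{minimize}_{N,L,t}\quad \mathcal J=\gamma N+\lambda L+W \tag{1a}$$

subject to:

$$t_{k+N}\ge t_k+T,\qquad 1\le k\le L-N, \tag{1b}$$

$$\text{every patron is carried.} \tag{1c}$$

If $G(t)$ counts the dispatches up to and including time $t$, then (1b) is Hurdle's fleet constraint $G(t)-G(t-T)\le N$. Let $V(N)$ be the least value of $\lambda L+W$ for a given $N\ge1$.

A *demand pattern* is a finite set of permitted origin-destination (OD) pairs. Two pairs *overlap* if they use a common link. A pattern is *sectional* if it can be partitioned into *sections* such that all pairs in a section use one common link, and pairs in different sections do not overlap.

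The one-to-one, one-to-many and many-to-one patterns are sectional. So are many-to-many patterns in which every journey crosses the same bridge, and two-way lines with such a pattern in each direction. The smallest non-sectional pattern is $\{(1,2),(1,3),(2,3)\}$.

**Theorem 1.**

*(a) For sectional patterns, $V$ is convex, and each $V(N)$ is obtained with an optimal timetable from one minimum cut. Problem (1) is solved by $O(\log n)$ minimum cuts in networks of size polynomial in $n$. The pattern and $c$ may be part of the input.*

*(b) For every fixed non-sectional pattern and every fixed $c\ge1$, problem (1) is strongly NP-hard, whether $N$ is given or optimized. Moreover, $V$ is not convex on some instance. Both statements hold with $\lambda=0$.*

Part (a) is proved in Sections 3.1 and 3.2, and part (b) in Section 4.1.

## 3. Mathematical solutions

Throughout this section the pattern is sectional.

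### 3.1. The optimal dispatch times

Let $\theta_1<\dots<\theta_H$ be epochs that include all arrival and dispatch times. Write $G_i=G(\theta_i)$ and $h_i=\theta_{i+1}-\theta_i$. For one section, let $F_i$ count its arrivals up to $\theta_i$, and let $Q_i$ count its patrons still waiting after the dispatches at $\theta_i$. Set $G_0=F_0=Q_0=0$.

**Lemma 1.** *In each section,*

$$Q_i=F_i-cG_i+K_i,\qquad K_i=\max_{0\le s\le i}\,(cG_s-F_s). \tag{2}$$

*No other assignment of patrons to the same trips leaves a smaller queue at any epoch.*

**Proof.** All patrons of the section cross its common link, and no other patron uses its links. Each trip therefore takes $c$ of the section's waiting patrons, or all of them if there are fewer. Hence

$$Q_i=\max\{0,\;Q_{i-1}+F_i-F_{i-1}-c(G_i-G_{i-1})\}.$$

With $K_i=Q_i-F_i+cG_i$, this reads $K_i=\max\{cG_i-F_i,K_{i-1}\}$, which gives (2). Any other assignment satisfies the queue recursion with "$\ge$", so the last claim follows by induction. ∎

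Here $K_i$ is the cumulative number of vacant seats on the common link.

**Lemma 2.** *For each $N$, some optimal timetable has at most $n$ trips, all at times in $\Theta=\{r_p+kT:\ 1\le p\le n,\ 0\le k<n\}$.*

**Proof.** Take a feasible timetable and delete its empty trips. For $k=1,2,\dots$, let $t'_k$ be the largest of $t'_{k-1}$, $t'_{k-N}+T$, and the latest arrival time of a patron on trip $k$. Terms with nonpositive indices are omitted. By induction, $t'_k\le t_k$ and $t'_k=r_p+jT$ for some $p$ and some $0\le j<k$.

The new timetable satisfies (1b), and the old assignment of patrons is still possible with no longer waits. By Lemma 1, actual boarding does at least as well. Only finitely many timetables of this form exist, so one of them is optimal. ∎

Take $\Theta$ as the set of epochs, so that $H\le n^2$. Let $\rho(i)$ be the largest $s$ with $\theta_s\le\theta_i-T$, or $0$ if there is none. Index the sections by $\sigma$, and regard the vacant seats as decision variables:

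$$\text{minimize}_{G,K}\quad \lambda G_H+\sum_\sigma\sum_{i=1}^{H-1}h_i\,(F_i^\sigma-cG_i+K_i^\sigma) \tag{3a}$$

subject to, for all $\sigma$ and $1\le i\le H$:

$$G_{i-1}-G_i\le0,\qquad G_i-G_{\rho(i)}\le N, \tag{3b}$$

$$K^\sigma_{i-1}-K^\sigma_i\le0,\qquad cG_i-K^\sigma_i\le F^\sigma_i, \tag{3c}$$

$$K^\sigma_H-cG_H\le-F^\sigma_H. \tag{3d}$$

The ranges are $G_i\in\{0,\dots,n\}$ and $K_i^\sigma\in\{0,\dots,cn\}$, with $G_0=K_0^\sigma=0$.

For fixed $G$, the least $K$ satisfying (3c) is given by (2). This choice is best for both (3a) and (3d). With it, (3a) equals $\lambda L+W$, and (3d) says that the final queues are empty. Thus (3) has optimal value $V(N)$.

The physical requirement $K_i-K_{i-1}\le c(G_i-G_{i-1})$ involves four variables. It is absent from (3) because the least $K$ satisfies it automatically. This omission makes the next result applicable.

**Proposition 1** (Picard, 1976; Hochbaum and Naor, 1994). *Consider a feasible problem with a linear objective and variables with finite ranges. Suppose every constraint has the form $aX-bY\le\beta$ with $a,b>0$. Then the problem is solved by one minimum cut in a network with a source, a sink, and at most one further node for each value of each variable.*

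**Proof.** Create a node $[X\ge v]$ for each value $v$ of $X$, identifying the node of the least value with the source. For any other $v$, let $v^-$ be the preceding value. Add an infinite-capacity arc from $[X\ge v]$ to $[X\ge v^-]$. Give $[X\ge v]$ the weight $\alpha(v-v^-)$, where $\alpha$ is the objective coefficient of $X$.

For each constraint and each value $v$ of $X$, let $v'$ be the least value of $Y$ with $av-bv'\le\beta$. Add an infinite-capacity arc from $[X\ge v]$ to $[Y\ge v']$, or to the sink if $v'$ does not exist.

Finally, join each node of positive weight to the sink, and the source to each node of negative weight. The capacities are the absolute weights. The source sides of finite cuts are exactly the sets of true statements about feasible solutions. The cut capacity equals the objective plus a constant. ∎

Every constraint of (3) has the required form. We may assume that $c\le n$ and that there are at most $n$ sections. The network has $O(cnH)$ nodes and arcs per section, so $V(N)$ and an optimal timetable are found in polynomial time.

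### 3.2. The optimal fleet size

Merge two timetables in chronological order, and deal their trips alternately into two new timetables. If the original cumulative counts are $G$ and $G'$, the new ones are

$$G^+=\left\lceil\frac{G+G'}2\right\rceil,\qquad G^-=\left\lfloor\frac{G+G'}2\right\rfloor.$$

**Lemma 3.** *In every section and at every epoch,*

$$Q_i(G^+)+Q_i(G^-)\le Q_i(G)+Q_i(G').$$

**Proof.** Since $G^++G^-=G+G'$, it suffices by (2) to prove the inequality for $K_i$. Put $a_s=cG_s-F_s$, $a'_s=cG'_s-F_s$ and $\Delta_s=G_s-G'_s$. Let $\pi_s\in\{0,1\}$ be the parity of $\Delta_s$.

Let $s$ and $u$ attain the maxima in $K_i(G^+)$ and $K_i(G^-)$, respectively. Integers of different parity are distinct, so $\pi_s-\pi_u\le|\Delta_s-\Delta_u|$. Therefore

$$\begin{aligned}
K_i(G^+)+K_i(G^-)&=\tfrac12(a_s+a'_s+a_u+a'_u)+\tfrac c2(\pi_s-\pi_u)\\
&\le\tfrac12(a_s+a'_s+a_u+a'_u)+\tfrac c2|\Delta_s-\Delta_u|\\
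&=\max\{a_s+a'_u,\;a'_s+a_u\}\\
&\le K_i(G)+K_i(G').\qquad∎
\end{aligned}$$

**Proposition 2.** *For $N\ge2$, $\;2V(N)\le V(N-1)+V(N+1)$.*

**Proof.** Let $G$ and $G'$ be optimal for $N-1$ and $N+1$ buses. Their average satisfies (3b) for $N$ buses. An inequality $x-y\le\beta$ with integer $\beta$ survives rounding both variables up, or both down. Hence $G^+$ and $G^-$ satisfy (3b).

By Lemma 3, both leave empty final queues, and their combined waiting time is at most that of $G$ and $G'$. The combined number of trips is unchanged. ∎

An optimal fleet size is therefore

$$N^*=\min\{N\ge1:\ V(N)-V(N+1)\le\gamma\}. \tag{4}$$

By Lemma 2, $V$ is constant for $N\ge n$. Bisection thus finds $N^*$ with $O(\log n)$ cuts, which proves Theorem 1(a). Rule (4) is the discrete counterpart of the first-order condition (13) in Fan (2020), and it allows any number of peaks.

Three further results follow.

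**Corollary 1 (many lines).** *Suppose a given fleet is divided among several sectional lines, each with at least one bus and no sharing. It is optimal to give each line one bus and then assign each further bus where it saves the most.*

**Proof.** The total cost is a sum of convex functions, for which marginal allocation is optimal (Fox, 1966). ∎

**Corollary 2 (values of time).** *Theorem 1(a) holds for weighted waiting on a one-to-one line if the weights are nonnegative and the operator chooses who boards. In particular, $P\,|\,\text{p-batch},\,b<n,\,r_j,\,p_j=p\,|\sum w_jC_j$ is polynomially solvable, with the number of machines and the batch size in the input.*

**Proof.** Order the weights as $w_1\ge\dots\ge w_n\ge w_{n+1}=0$. Let $Q^j$ be the queue formed by patrons $1,\dots,j$. Weighted waiting equals $\sum_j(w_j-w_{j+1})\sum_i h_iQ_i^j$. Boarding in index order makes each $Q^j$ obey (2) with its own arrival curve, and so minimizes all these queues at once. The preceding proofs apply with these $n$ groups in place of sections. ∎

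**Corollary 3 (continuous demand).** *Let the demand of a single section be a divisible flow on $[0,E]$, with right-continuous cumulative curve $F$. Let $T/\delta$ be a positive integer. A fleet size and timetable within $\delta F(E)$ of the optimal cost can be computed with a number of operations polynomial in $E/\delta$, $T/\delta$ and $F(E)/c$. The same holds for a given fleet size.*

**Proof.** Rounding all dispatch times up to multiples of $\delta$ preserves (1b) and adds at most $\delta F(E)$ to the waiting time. It remains to optimize on this grid.

Let $E'$ be the first grid point at or after $E$. At most $\lceil F(E)/c\rceil$ nonempty trips leave from $E'$ onward, and they can be advanced to leave by $E'+T\lceil F(E)/c\rceil$. This bounds the number $H$ of epochs. At most one nonempty trip per epoch is not full, so $G_H\le H+F(E)/c$.

On the grid, (3a) differs from $\lambda L+W$ by a constant. By (2), each $K_i$ may be restricted to the finitely many values $ck-F_s$. Propositions 1 and 2 now apply. ∎

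For zero loading time, Corollary 3 gives the approximation scheme for average waiting with returning vehicles that Daudet and Meunier (2017, Section 3.3) left open. Its running time has no exponential dependence on the fleet size.

### 3.3. The optimal policy under random demand and cycle times

Fix time slots $1,\dots,H$ and a countable set of scenarios with positive probabilities. A scenario specifies the integer arrival curves $F^\sigma$, which have finite expectations. It also specifies return indices $\rho(1)\le\dots\le\rho(H)$, with $0\le\rho(i)<i$. A bus sent in slot $s$ is back by slot $i$ exactly when $s\le\rho(i)$. Cycle times may thus vary and be random, but buses do not overtake, as in the lead-time model of Kaplan (1970). Arbitrary correlations are allowed.

Information in slot $i$ is a partition of the scenarios into *cells*, refined as $i$ grows. Neither the scenario nor these partitions depend on the dispatch decisions. A *policy* chooses integers $G_i$, constant on each cell of slot $i$, that satisfy (3b) in every scenario, with $G_0=0$. A published timetable is the case of a single cell throughout.

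A terminal penalty $h_H\ge0$ replaces (1c). The policy's cost is

$$\mathbb E\Big[\lambda G_H+\sum_\sigma\sum_{i=1}^Hh_iQ_i^\sigma\Big].$$

**Theorem 2.** *In this model, for sectional patterns:*

*(a) The optimal expected cost is convex in $N$.*

*(b) With finitely many scenarios, an optimal policy is one minimum cut. The network size is polynomial in $H$, $N$, $c$, and the numbers of scenarios and sections.*

*(c) Suppose there is one section and $F_i$ is known in slot $i$. Let $q$ be the number waiting before dispatch in that slot. For $s<i$, let $b_s$ count the dispatches in slots $s+1,\dots,i-1$. Some optimal policy dispatches $x(q,b)$ buses, where for each slot and cell, $x$ is nondecreasing in $q$, nonincreasing in $b$, and satisfies $x(q+c,b)\le x(q,b)+1$.*

Thus the $k$th bus leaves exactly when the queue reaches a threshold, and additional recent dispatches can only raise that threshold.

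**Proof.** (a) Apply the proof of Proposition 2 in each scenario, to policies arbitrarily close to optimal. Rounded averages remain constant on cells, so they are policies. Now take expectations.

(b) Use one variable $G_i\in\{0,\dots,NH\}$ per cell and one variable $K_i^\sigma\in\{0,\dots,cNH\}$ per scenario. Impose (3b) and (3c) in every scenario, and apply Proposition 1.

(c) We use the lattice argument of Topkis (1978); see Zipkin (2008) for a related use in inventory control. Fix a slot $i$ and a cell. For a history $y=(y_0,\dots,y_{i-1})$, consider continuation policies $X=(X_i,\dots,X_H)$ such that $(y,X)$ satisfies (3b) from slot $i$ onward. Write $\tilde F_u=F_u-F_i$, and define, conditionally on the cell,

$$\Phi(q,X)=\mathbb E\Big[\lambda X_H+\sum_{u=i}^Hh_u\Big(\tilde F_u-cX_u+\max\big\{q,\max_{i\le s\le u}(cX_s-\tilde F_s)\big\}\Big)\Big].$$

For $y=-b$, the recursion in Lemma 1 shows that $\Phi$ is the remaining cost.

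For any two vectors, $\max(\alpha\wedge\alpha')+\max(\alpha\vee\alpha')\le\max\alpha+\max\alpha'$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum. Consequently, for $q\le q'$,

$$\Phi(q,X\wedge X')+\Phi(q',X\vee X')\le\Phi(q,X)+\Phi(q',X'). \tag{5}$$

If $X$ and $X'$ are feasible for histories $y\le y'$, then $X\wedge X'$ is feasible for $y$, and $X\vee X'$ for $y'$.

After a feasible history, dispatching nothing more is feasible. The feasible set is compact, being closed in a countable product of finite sets, and $\Phi$ is continuous by dominated convergence. By (5), the minimizers form a nonempty compact set closed under $\wedge$. Hence there is a least minimizer $X^*(q,y)$.

Apply (5) to the least minimizers for $(q,y)\le(q',y')$. Their componentwise minimum must be optimal for $(q,y)$, so $X^*(q,y)\le X^*(q',y')$. Also $\Phi(q+c,X+\mathbf1)=\Phi(q,X)+\lambda$, which gives

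$$X^*(q+c,y)\le X^*(q+c,y+\mathbf1)=X^*(q,y)+\mathbf1.$$

Set $x(q,b)=X_i^*(q,-b)$. It has the stated properties, and using it in every slot is optimal by backward induction. ∎

### 3.4. A numerical example

Six shuttle patrons arrive at times $0,1,\dots,5$, with $c=2$, $T=6$ and $\lambda=30$. The best three-trip timetables for one, two and three buses are $(1,7,13)$, $(1,3,7)$ and $(1,3,5)$. Their waiting times are $27$, $7$ and $3$, so a fourth trip never pays. Successive buses save $20,4,0,\dots$, and two buses are optimal exactly when $4\le\gamma\le20$.

Merging and dealing the first and third timetables gives $(1,3,7)$ and $(1,5,13)$. Both need only two buses, and their waiting times add up to $7+23=27+3$, in agreement with Lemma 3.

## 4. Two extensions

We now examine the discrete versions of the two extensions in Fan (2020). All our reductions use one property of a fully used fleet: a trip delayed in one cycle remains delayed in every later cycle.

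In a *wave instance for $N$*, patrons arrive in consecutive waves $w=1,2,\dots$. Those of wave $w$ arrive at times $wT+a$, where the *local time* $a$ lies in $[0,S]$. In each wave, more than $(N-1)c$ patrons use some common link.

A timetable is *regular* if each wave is carried by exactly $N$ trips, at local times $0\le y_1^w\le\dots\le y_N^w<T$, and

$$y_i^w\le y_i^{w+1}\quad\text{for all }i,w. \tag{6}$$

Regular timetables satisfy (1b), and their cost is determined by the local times. Below, the *cost* of a timetable excludes the fleet cost.

**Lemma 4.** *Given a wave instance for $N$ and a budget $Z\ge0$, set $\gamma=Z+1$ and $T=\gamma N+Z+S+1$. Every solution with $\mathcal J\le\gamma N+Z$ uses exactly $N$ buses. After empty trips are deleted, its timetable is regular.*

**Proof.** Since $\gamma>Z$, at most $N$ buses are used. No patron waits more than $\gamma N+Z$, so wave $w$ is carried within $[wT,(w+1)T)$. Each bus leaves at most once in this interval, and the wave needs at least $N$ trips. Hence there are exactly $N$ buses and $N$ trips per wave, and (1b) becomes (6). ∎

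It therefore suffices to prove hardness of deciding whether some regular timetable costs at most $Z$. This covers both a given and an optimized fleet. We reduce from Vertex Cover and unweighted Max-Cut, which are NP-complete (Garey et al., 1976). All numbers in the reductions are polynomially bounded.

### 4.1. Scheduling for lines with multiple origins and destinations

Write $o(A)$ and $d(A)$ for the origin and destination of a pair $A$. If overlap is transitive on a pattern, each equivalence class consists of pairwise intersecting intervals of links. Such intervals share a link, so the pattern is sectional.

A non-sectional pattern therefore contains a pair $B$ that overlaps two non-overlapping pairs $A$ and $C$. Naming the upstream one $A$, we have

$$o(B)<d(A)\le o(C)<d(B).$$

We distinguish **Case I**, $o(A)\le o(B)$, from **Case II**, $o(B)<o(A)$. Patrons are named by their OD pairs.

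We take $\lambda=0$ and $c=1$. For general $c$, replace each patron by $c$ consecutive copies. The copies always travel together, so all waiting times are multiplied by $c$, and we scale $\gamma$ likewise.

#### 4.1.1. Failure of convexity

Let $T=1$. In Case I, four $A$ patrons followed by one $B$ patron arrive at time $0$, and five $C$ patrons arrive at time $1$. Then $V(5)=0$. Three buses can carry $A,A,A$ at time $0$, then $(A\text{ and }C),B,C$ at time $1$, and $C,C,C$ at time $2$. Thus $V(3)\le5$.

With four buses, $B$ cannot leave before time $1$, since the four $A$ patrons go first. The $B$ and $C$ patrons need six distinct trips at times at least $1$, and two of these leave at time $2$ or later. Hence $V(4)\ge3$, and $V(3)+V(5)<2V(4)$.

In Case II, three $B$ patrons, one $A$ and one $C$ arrive at time $0$. The first three nonempty trips take the $B$ patrons, and the fourth takes the other two. Thus $V(1),\dots,V(4)=9,3,2,0$, which is not convex. With $\gamma=7/5$, two buses are a strict local optimum, although four are better.

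#### 4.1.2. Hardness in Case I

We use a slightly more general structure. Pairs $A_1,B_1,\dots,A_{\ell-1},B_{\ell-1},C$ form a *ladder of order $\ell\ge2$* if, with $A_\ell=C$,

$$o(A_k)\le o(B_k)<d(A_k)\le o(A_{k+1}),\qquad d(B_k)>o(C)\qquad(k<\ell).$$

Case I is a ladder of order two. In our instances, $A_k$ patrons arrive before $B_k$ patrons. A trip then considers the types in the listed order. Taking an $A_k$ excludes only $B_k$ among the later types, while taking a $B_k$ excludes all later types.

Take a hypergraph with vertices $1,\dots,m$ and $e\ge1$ edges, each of size $\ell$. Let $\mu$ be the least size of a vertex cover. Set $N=m+\ell-1$, and call trip $i$ *late* in a wave if $y_i\ge2i+1$.

For each edge $u_1<\dots<u_\ell=v$, create an *edge wave* with:

- $v-1$ patrons $C$ at local time $0$;
- for each $k<\ell$, $v-u_k$ patrons $A_k$ at time $2u_k+1$ and one patron $B_k$ at time $2v$;
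- $m-v+1$ patrons $C$ at time $2v+1$.

There are exactly $N$ patrons of the $B$ and $C$ types, and all use the link leaving $o(C)$. After the edge waves, append $R$ *toll waves*. Each has one $C$ patron at each time $2,4,\dots,2N$. Put $Z_0=e\ell N(2N+1)$.

**Proposition 3.** *The least cost of a regular timetable lies between $R\mu$ and $R\mu+Z_0$.*

**Proof.** *Lower bound.* In an edge wave, every trip must carry a $B$ or $C$ patron. Suppose none of the trips $u_1,\dots,u_\ell$ is late. Only $v-1$ patrons $C$ are available to the first $v$ trips, so one of these trips carries some $B_k$. Before that trip, $v-u_k$ trips must have carried the $A_k$ patrons. All have indices above $u_k$, since trip $u_k$ is not late. So $B_k$ rides a trip with index at least $v+1$, a contradiction.

By (6), the indices $i\le m$ that are late in the last edge wave form a vertex cover, and they stay late. In a toll wave, $y_i\ge2i$ for all $i$, and the waiting time is $\sum_i(y_i-2i)\ge\mu$.

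*Upper bound.* Let $U$ be a minimum cover. In every wave, set $y_i=2i+1$ for $i\in U$ and $y_i=2i$ otherwise. Each toll wave costs $\mu$. We check that each edge wave is cleared.

Trips $1,\dots,v-1$ leave before any $B$ arrives and take the early $C$ patrons. They leave no $A_k$ if $u_k\in U$, and exactly one otherwise. If $u_k\in U$ for some $k<\ell$, trip $v$ takes a $B$. Otherwise $v\in U$, and trip $v$ is late.

Consider the first trip with index at least $v$ that takes no $B$. By the preceding paragraph, it leaves at time $2v+1$ or later. It therefore takes all remaining $A$ patrons and a $C$. Each subsequent trip takes a $B$ or $C$ while any remains. Hence trips $v,\dots,N$ carry all $N-v+1$ remaining $B$ and $C$ patrons, and the wave is cleared.

An edge wave has at most $\ell N$ patrons, each waiting at most $2N+1$. The edge waves thus cost at most $Z_0$. ∎

Take $\ell=2$, $R=Z_0+1$ and $Z=R\kappa+Z_0$. A regular timetable of cost at most $Z$ exists exactly when $\mu\le\kappa$. This proves hardness in Case I. Longer ladders give more.

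**Theorem 3.** *Fix $J\ge4$, $c\ge1$ and $0<\varepsilon<1$. On a line with $J$ stops, unrestricted OD pairs and a given fleet, it is NP-hard to approximate the least total waiting time within a factor $J-2-\varepsilon$.*

**Proof.** The pairs $A_k=(k,k+1)$, $B_k=(k,J)$ and $C=(J-1,J)$ form a ladder of order $\ell=J-1$. For fixed $\eta>0$, take $R=\lceil Z_0/\eta\rceil$ and $Z=Rm+Z_0$. Lemma 4 and Proposition 3 give $R\mu\le V(N)\le(1+\eta)R\mu$.

For every fixed $\ell\ge3$, approximating $\mu$ within any constant factor below $\ell-1$ is NP-hard (Dinur et al., 2005). Choose $\eta$ small enough. ∎

#### 4.1.3. Hardness in Case II

Here a trip takes a $B$ whenever one is waiting, and then takes nobody else. Otherwise it takes one $A$ and one $C$, as available.

Take a graph with $m$ vertices, $e$ edges and cover number $\mu$. Define lateness as before, and set

$$N=m+1,\qquad Z_0=2N(m+e)(2m+1),\qquad D=Z_0+(m+e+1)(2m+1)+1.$$

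First create a *vertex wave* for each $u$. It has $m$ patrons $C$ at time $0$, $m-u+1$ patrons $A$ at time $2u+1$, and one $C$ at time $D$.

Then create an *edge wave* for each edge $u<v$. It has $u$ patrons $A$ and $u$ patrons $C$ at time $0$, $v-u$ patrons $B$ at time $2u+1$, and $m-v+1$ patrons $B$ at time $2v+1$.

**Proposition 4.** *The least cost of a regular timetable lies between $(D-2m-1)(\mu+e)$ and $D(\mu+e)+Z_0$.*

**Proof.** *Lower bound.* We have $y_N\ge D$ in the first wave, and hence in all waves. Call a patron *stranded* if the patron arrives before $D$ and rides trip $N$. Each stranded patron waits at least $D-2m-1$.

Let $U$ be the set of vertices that are not late in the last vertex wave. For $u\in U$, trip $u$ is not late in its own vertex wave either. The $m-u+1$ patrons $A$ then occupy trips $u+1,\dots,N$, so one is stranded.

In an edge wave, there are $N$ patrons of types $A,B$ and $N$ of types $B,C$. Every trip therefore carries either a $B$, or both an $A$ and a $C$. In particular, at least one patron is stranded.

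If $u,v\notin U$, both trips are late in this wave. The $j$th patron $B$ has then arrived by trip $u+j-1$, and by induction leaves no later than that trip. All $B$ patrons are gone by trip $m$, so two patrons are stranded.

The number stranded is thus at least $|U|+e$ plus the number of edges not covered by $U$. This is at least $\mu+e$.

*Upper bound.* Let $U$ be a minimum cover. In every wave, set $y_i=2i$ for $i\in U$, $y_i=2i+1$ for the other $i\le m$, and $y_N=D$. Vertex wave $u$ is cleared, with one patron stranded if $u\in U$ and none otherwise.

In an edge wave, trips $1,\dots,u-1$ each take an $A$ and a $C$. The last $A$ and $C$ ride trip $u$ if $u\in U$, and trip $v$ otherwise. All other trips take a $B$, so the wave is cleared with one patron stranded.

In total, $\mu+e$ patrons are stranded, each waiting at most $D$. Every other patron waits at most $2m+1$, and each wave has at most $2N$ patrons. ∎

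For $\kappa\le m$, put $Z=D(\kappa+e)+Z_0$. The choice of $D$ gives $(D-2m-1)(\kappa+1+e)>Z$. Hence a regular timetable of cost at most $Z$ exists exactly when $\mu\le\kappa$. This completes the proof of Theorem 1(b).

### 4.2. Scheduling with mixed-size or modular buses

Return to a one-to-one line. In the *modular* problem, the operator buys modules of $c$ seats at cost $\gamma$ each. At the depot, up to $\mathcal M\ge2$ modules can be coupled into one vehicle. Each vehicle dispatch costs $\lambda$, and the module trips obey (1b).

In the *mixed-size* problem, the operator buys buses of $c$ and $2c$ seats at costs $\gamma$ and $2\gamma$. Each dispatch again costs $\lambda$. Both problems minimize the sum of fleet, dispatch and waiting costs.

**Theorem 4.** *For every fixed $c\ge2$ and $\mathcal M\ge2$, both problems are strongly NP-hard.*

**Proof.** A mixed-size solution is also a modular solution of the same cost. We prove the lower bound for modular solutions, and construct solutions whose couplings never change. One reduction then serves both problems. Lemma 4 applies unchanged to module trips.

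*Construction.* Take a graph with $m$ vertices, $e\ge1$ edges and a target cut size $\kappa\le e$. Set $N=3m+1$, $\lambda=3c/2$, $Z_0=2ecN(5m+4)$ and $\Gamma=c(4m+3/2)$. Let $D$, and then $R$, be the least integers satisfying

$$D>Z_0+(2e+1)(5m+3),\qquad Rc/2>2eD+Z_0.$$

The budget is $Z=R\Gamma+D(2e-\kappa)+Z_0$. Define nominal times

$$(s_{3u-2},s_{3u-1},s_{3u})=(5u,\,5u+1,\,5u+2),\qquad s_N=D.$$

Trip $i$ is now *late* if $y_i\ge s_i+1$.

For $i<j\le3m$, the *pair wave* $(i,j)$ has $ic-1$ patrons at time $0$, $(j-i)c$ at time $s_i+1$, $(3m-j)c+1$ at time $s_j+1$, and one at time $D$. The total is $(N-1)c+1$.

For each edge $u<v$, create the pair waves $(3u-2,3v-1)$ and $(3u-1,3v-2)$. Then append $R$ toll waves, each with $c$ patrons at every nominal time.

*Cost of a toll wave.* In a regular timetable all modules of this wave are full, so $z_i=y_i-s_i\ge0$. Distinct dispatch times require distinct vehicles. The cost is therefore at least $c\sum_i\phi_i$, where

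$$\phi_i=z_i+\tfrac32\cdot\mathbf 1[\,i=N\text{ or }y_i<y_{i+1}\,].$$

Clearly $\phi_N\ge3/2$. Also $\phi_{3u}\ge3/2$, because $y_{3u}=y_{3u+1}$ forces $z_{3u}\ge3$.

Write $a=3u-2$ and $b=3u-1$. If $z_b<1$, then $y_b<y_{b+1}$, so $\phi_b\ge1$ always holds. There are three cases.

- If $y_a<y_b$, then $\phi_a+\phi_b\ge z_a+5/2$.
- If $y_a=y_b$ and $z_b<1$, then $z_a\ge1$ and $\phi_b\ge3/2$, so $\phi_a+\phi_b\ge5/2$.
- If $y_a=y_b$ and $z_b\ge1$, then $\phi_a+\phi_b\ge1+2z_b\ge3$.

Hence a toll wave costs at least $\Gamma$. It costs at least $\Gamma+c/2$ if trips $3u-2$ and $3u-1$ are both late for some $u$.

*From a timetable to a cut.* Suppose a regular timetable costs at most $Z$. By (6) and the choice of $R$, no vertex $u$ has both $3u-2$ and $3u-1$ late in the last pair wave. Let $X$ be the set of vertices $u$ for which $3u-2$ is late there. By (6), at most one of an edge's two pair waves has both its named trips late, and this happens only if $X$ cuts the edge.

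If trip $i$ or $j$ is not late in the pair wave $(i,j)$, the first $3m$ trips carry at most $3mc-1$ patrons. A patron who arrived by time $5m+3$ then rides trip $N$, which leaves no earlier than $D$. If $X$ cut fewer than $\kappa$ edges, the cost would be at least

$$R\Gamma+(D-5m-3)(2e-\kappa+1)>Z.$$

Thus $X$ cuts at least $\kappa$ edges.

*From a cut to a timetable.* Suppose $X$ cuts at least $\kappa$ edges. In every wave, use the nominal times, except that trip $3u-2$ is delayed by one unit for $u\in X$, and trip $3u-1$ for $u\notin X$. Couple each delayed module permanently to the next one. Each toll wave costs exactly $\Gamma$.

In the pair wave $(i,j)$, at least $kc$ patrons have arrived by $y_k$ for each $k\le3m$, unless $k\in\{i,j\}$ and trip $k$ is not late. In that case $kc-1$ have arrived. By (2), the first $3m$ trips have at most one vacant seat in total, and none if both $i$ and $j$ are late. Since $c\ge2$, trip $N$ clears the wave.

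At most $2e-\kappa$ pair waves leave an earlier patron for trip $N$, and each such patron waits at most $D$. All other waiting and dispatch costs in the pair waves total at most $Z_0$. The timetable therefore costs at most $Z$. ∎

## 5. Conclusions

For shuttle and feeder lines with identical buses, the discrete form of Hurdle's problem is solved exactly by minimum cuts, and a marginal rule gives the globally optimal fleet size. The sectional patterns are precisely those for which the cost is always convex in the fleet size. Unless P = NP, they are also precisely those that admit a polynomial exact algorithm. A single OD pair that competes for seats with two non-overlapping pairs makes the problem strongly NP-hard, and so does a second bus size.

Several limitations remain. Our theorems concern actual timetables and do not classify the variational CA models. The networks are polynomial in size but may be large, and we report no computational tests. Travel times do not depend on loads, and the random model excludes overtaking and information that depends on the dispatch decisions. Finally, we leave open what approximation factors are achievable for a three-stop line and for modular buses.

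## References

Altman, E., Gaujal, B., Hordijk, A., 2000. Multimodularity, convexity, and optimization properties. *Mathematics of Operations Research* 25, 324–347.

Baptiste, P., 2000. Batching identical jobs. *Mathematical Methods of Operations Research* 52, 355–367.

Barrena, E., Canca, D., Coelho, L.C., Laporte, G., 2014. Single-line rail rapid transit timetabling under dynamic passenger demand. *Transportation Research Part B* 70, 134–150.

Brucker, P., Kravchenko, S.A., 2008. Scheduling jobs with equal processing times and time windows on identical parallel machines. *Journal of Scheduling* 11, 229–237.

Chen, Z., Li, X., Zhou, X., 2020. Operational design for shuttle systems with modular vehicles under oversaturated traffic: Continuous modeling method. *Transportation Research Part B* 132, 76–100.

Condotta, A., Knust, S., Shakhlevich, N.V., 2010. Parallel batch scheduling of equal-length jobs with release and due dates. *Journal of Scheduling* 13, 463–477.

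Daudet, L., Meunier, F., 2017. Minimizing the waiting time for a one-way shuttle service. arXiv:1706.01733.

Deb, R.K., 1978. Optimal dispatching of a finite capacity shuttle. *Management Science* 24, 1362–1372.

Deb, R.K., Serfozo, R.F., 1973. Optimal control of batch service queues. *Advances in Applied Probability* 5, 340–361.

Dinur, I., Guruswami, V., Khot, S., Regev, O., 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing* 34, 1129–1146.

Fan, W., 2020. Revisit the scheduling problem in Hurdle, V.F., 1973: A novel mathematical solution approach and two extensions. arXiv:2008.03925.

Fox, B., 1966. Discrete optimization via marginal analysis. *Management Science* 13, 210–216.

Garey, M.R., Johnson, D.S., Stockmeyer, L., 1976. Some simplified NP-complete graph problems. *Theoretical Computer Science* 1, 237–267.

Hajek, B., 1985. Extremal splittings of point processes. *Mathematics of Operations Research* 10, 543–556.

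Hochbaum, D.S., Naor, J., 1994. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing* 23, 1179–1192.

Hurdle, V.F., 1973. Minimum cost schedules for a public transportation route—I. Theory. *Transportation Science* 7, 109–137.

Kaplan, R.S., 1970. A dynamic inventory model with stochastic lead times. *Management Science* 16, 491–507.

Koehler, F., Khuller, S., 2013. Optimal batch schedules for parallel machines. *Algorithms and Data Structures Symposium (WADS)*.

Murota, K., 2003. *Discrete Convex Analysis*. SIAM.

Newell, G.F., 1971. Dispatching policies for a transportation route. *Transportation Science* 5, 91–105.

Niu, H., Zhou, X., 2013. Optimizing urban rail timetable under time-dependent demand and oversaturated conditions. *Transportation Research Part C* 36, 212–230.

Picard, J.-C., 1976. Maximal closure of a graph and applications to combinatorial problems. *Management Science* 22, 1268–1272.

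Salzborn, F.J.M., 1972. Optimum bus scheduling. *Transportation Science* 6, 137–148.

Topkis, D.M., 1978. Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.

Zipkin, P., 2008. On the structure of lost-sales inventory models. *Operations Research* 56, 937–944.
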